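# Markov equilibria in two-person stochastic games and the limits of nonlinear programming

Claude

*Autonomous unpublished manuscript*

We determine which sets can be the set of exact Nash equilibrium payoffs, for a given initial state, of a two-person stochastic game with finite state and action spaces. With discounting they are the nonempty compact subsets of the plane. With limiting average payoffs they are the bounded analytic subsets. The same holds for Markov perfect equilibria, whereas stationary equilibria give only finite unions of rectangles. For two-person non-zero sum limiting average games with rational data, we also show that no algorithm produces a sequence converging to the distance from equilibrium of the best Markov strategies.

*Key words:* Stochastic games, Markov equilibria, equilibrium payoffs, analytic sets.

## Introduction

In 1991 Filar, Schultz, Thuijsman and Vrieze [7] carried the quadratic program of Mangasarian and Stone [15] over from bimatrix games to stochastic games. Their programs describe all stationary equilibria, which answered a question of Bewley and Kohlberg [3]. In the zero sum case they also identify the best stationary strategies when optimal ones are lacking. It later emerged that Markov strategies, which may consult the stage number, can succeed where stationary ones fail [9, 10]. It is therefore natural to ask whether the equilibria in this larger class, or in the class of all strategies, have a similar description.

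We answer this for two-person games by finding all possible sets of equilibrium payoffs. The programs of [7] imply that the stationary equilibrium payoffs form a finite union of rectangles. Once the stage number may be used, every nonempty compact set occurs in a discounted game (Theorem 2.1), and every bounded analytic set occurs in a limiting average game (Theorem 3.1). No other sets occur. In particular, the equilibrium payoffs of a finite two-person stochastic game need not form a Borel set.

These theorems concern exact equilibria. In Section 4 we turn to approximate ones, using the measure of distance introduced in [7]. Its infimum over Markov strategies in two-person limiting average games cannot be approximated to within 1/100, even in the limit of an infinite computation.

The closest earlier characterizations concern one-shot games. Lehrer, Solan and Viossat [14] showed that the payoff sets of bimatrix games are the nonempty finite unions of closed rectangles. Vigeral [21] obtained the nonempty compact semi-algebraic sets with three or more players. For dynamic games there are examples of fractal payoff sets [2], and of payoff sets that fail to converge as the discount factor tends to one [17]. Ummels and Wojtczak [19] stored the counters of a machine in equilibrium payoffs, and so proved that existence of an equilibrium is undecidable with fourteen players. Three players suffice when actions are unobserved [5].

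We borrow that idea, together with the recursion on continuation payoffs of [1]. We also use the coding of two stacks by planar affine maps [13, 16], the use of a real constant as an oracle [18], and the connection between unbounded finite guesses and analytic sets (cf. [11]). The main work is to make two players carry out exact tests on arbitrary real payoffs, and to remove every unintended equilibrium payoff.

## 1. Preliminaries and notation

All games have two players, $k=1,2$, and finitely many states and actions. The stages are $t=0,1,\ldots$. Past states and actions are observed, and there is no correlation device. A behavior strategy is *Markov* if it depends only on the current stage and state. It is *stationary* if it depends only on the current state.

Fix a strategy pair $f=(f^1,f^2)$ and an initial state $s$, and let $R_t^k$ be the expected reward of player $k$ at stage $t$. His payoff $\phi_s^k(f)$ is

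$$\sum_{t\ge 0}\beta^tR_t^k\qquad\text{or}\qquad \liminf_{T\to\infty}\frac1{T+1}\sum_{t=0}^TR_t^k,$$

in the $\beta$-discounted and the limiting average game respectively.

The pair $f$ is an *equilibrium for $s$* if neither player can raise this payoff by changing his strategy. A pair of Markov strategies is *Markov perfect* if it is an equilibrium from every state at every stage. We write $E(s)$, $E_M(s)$ and $E_S(s)$ for the sets of payoff vectors from $s$ of, respectively, the equilibria for $s$, the Markov perfect equilibria, and the stationary pairs that are equilibria for all initial states. Then

$$E_S(s)\subseteq E_M(s)\subseteq E(s),$$

and the subgame perfect equilibrium payoffs lie between the last two sets.

**Proposition 1.1.** *Under either criterion, $E_S(s)$ is a finite union of products of two intervals.*

**Proof.** By [7, Theorems 2.1 and 3.2], the stationary equilibria $f$ and their payoffs are described by finitely many polynomial equations and inequalities, with auxiliary variables. Let $r_s(i)$ and $P_s(i)$ be player 1's reward and the transition vector when he uses action $i$ against $f^2$ in state $s$. The conditions on his payoff vector $v$ include, for all $s$ and $i$,

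$$v_s\ge r_s(i)+\beta P_s(i)v \tag{1.1}$$

in the discounted case. In the average case they include, for some vector $w$,

$$v_s\ge P_s(i)v,\qquad v_s+w_s\ge r_s(i)+P_s(i)w. \tag{1.2}$$

Inequality (1.1) and the first inequality of (1.2) become equalities when averaged under $f^1$. Hence they are tight at all actions used. Averaging also over the invariant distribution of a recurrent class shows that the second inequality of (1.2) is tight at all actions used in recurrent states. The recurrent classes depend only on the supports of $f$. Thus every stationary strategy with the same supports as $f^1$ earns $v$ against $f^2$. The same applies to player 2.

The stationary equilibria with prescribed supports therefore form a product set, on which each player's payoff depends only on his opponent's strategy. Their payoffs form a product of two semi-algebraic subsets of the line. □

The following format lets us treat both criteria together. In a *linked game*, each action pair in a state determines a *cell* $(a,\lambda,s')$, consisting of a payment $a\in\mathbb R^2$, a factor $\lambda$ and a next state $s'$. A cell with $\lambda=0$ is an *exit* and ends the game. Other cells are *links*. If the successive cells have payments $a_t$ and factors $\lambda_t$, the payoff is the expectation of

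$$\sum_{t\ge0}\lambda_0\cdots\lambda_{t-1}a_t. \tag{1.3}$$

All links have the same factor $\rho\in(0,1)$, except that in Section 3 we also allow links with $\lambda=1$ and $a=0$. The series therefore converges absolutely, with a uniform bound.

To obtain a discounted game, take $\rho=\beta$, pay $a$ immediately, and let exits lead to an absorbing state with reward zero.

To obtain a limiting average game, take $\rho=1/2$ and give reward zero in the original states. A cell leads to $s'$ with probability $\lambda$, and otherwise to an absorbing state with reward $a/(1-\lambda)$.

We shall repeatedly use the following consequence of the definition of equilibrium.

**(P)** *Let $f$ be an equilibrium for $s$ in a linked game, with payoff $u$. Replace each link at $s$ by $a+\lambda z$, where $z$ is the payoff of the continuation of $f$ after that link. Then the first mixed actions of $f$ form an equilibrium of the resulting bimatrix game, with payoff $u$. After a link of positive probability, the continuation of $f$ is an equilibrium for the next state.*

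## 2. Discounted games

**Theorem 2.1.** *Let $0<\beta<1$. In every two-person $\beta$-discounted game, $E(s)$ and $E_M(s)$ are nonempty and compact. Conversely, for every nonempty compact $X\subset\mathbb R^2$ there is such a game, with a state $s^*$, for which*

$$E(s^*)=E_M(s^*)=X.$$

*The states, actions and transitions can be chosen independently of $X$ and $\beta$, and the transitions can be deterministic.*

We first construct games in which certain equilibria correspond to the runs of a machine. We then program the machine, and finally dispose of the other equilibria. Lemmas 2.3–2.7 apply to both payoff criteria.

**Construction 2.2.** A *circuit* is a finite directed graph, possibly with loops and parallel edges, with a bounded set $D_s\subset\mathbb R^2$ at each vertex $s$. Each edge carries a factor $\lambda>0$. For each $k$ it also carries numbers $a^k,b^k$ and a function $g^k$ on $[0,1]$. This function is the maximum of finitely many affine functions, called its *pieces*.

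Write $u\to z$ along the edge if there are $p^1,p^2\in(0,1)$ with

$$u^k=g^k(p^k)=p^k(a^k+\lambda z^k)+(1-p^k)b^k,\qquad k=1,2. \tag{2.1}$$

For every edge from $s$ to $s'$ and every $u\in D_s$ we require:

(i) $u^k\ne g^k(0)$ and $u^k<g^k(1)$, for $k=1,2$;

(ii) if $u\to z$ along the edge, then $z\in D_{s'}$.

Each edge defines a *block* of cells. Player $k$ has an action $C$ (continue) and one quitting action for each piece $\ell$ of $g^k$. The cell $(C,C)$ is the link $(a,\lambda,s')$. All other cells are exits, in which player $k$ receives

- $b^k$ if he plays $C$;
- $\ell(1)$ if he quits with $\ell$ and his opponent plays $C$;
- $\ell(0)$ if he quits with $\ell$ and his opponent quits too.

Suppose the opponent plays $C$ with probability $p^k$ and the continuation payoff is $z$. Then the last two expressions in (2.1) are player $k$'s best payoff from quitting and his payoff from $C$.

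Choose $M>0$ to bound the absolute values of all coordinates of points of the sets $D_s$, and of all payments in the blocks divided by $1-\rho$. The *game of the circuit* has the vertices as its states. At $s$, each player selects either an edge leaving $s$ together with an action in its block, or a further action $\bot$. If both select the same edge, its block is played. In all other cases there is an exit with payment $(-4M,-4M)$. No strategy pair gives either player more than $M$.

A *path* from $(s,u)$ is an infinite sequence $u=u_0\to u_1\to\cdots$ along consecutive edges, starting at $s$. Let $\pi_t$ be the product of the numbers $\lambda p^1p^2$ over its first $t$ moves.

**Lemma 2.3.** *Let $u\in D_s$.*

(a) *If $u\in E(s)$, there is a path from $(s,u)$ with $\pi_tu_t\to0$.*

(b) *Suppose some path from $(s,u)$ has infinitely many moves with factor $\rho$. Then, for any stage $t_0$, some Markov perfect equilibrium has payoff $u$ from state $s$ at stage $t_0$.*

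**Proof.** (a) Apply (P). Every action used by player $k$ earns $u^k\ge-M$, so it is not $\bot$. If it belongs to an edge that the opponent selects with probability $\xi$, then

$$\xi M-4M(1-\xi)\ge-M,$$

so $\xi\ge3/5$. Hence each player uses just one edge, and both use the same one.

Let $p^k$ be the probability that the opponent of $k$ plays $C$. Since $g^k(p^k)\le u^k<g^k(1)$, both $p^k$ are less than one. Both players thus quit with positive probability, so $u^k=g^k(p^k)$. Condition (i) now gives $p^k>0$. Both players therefore use $C$ as well, and (2.1) holds for the continuation payoff $z$.

By (P) and (ii), the argument can be repeated with the continuation. This gives a path. The vector $\pi_tu_t$ is the expected tail of (1.3), so it tends to zero.

(b) At stage $t_0+t$, in the $t$th vertex of the path, let both players select the next edge of the path. Player $k$ plays $C$ with probability $p_t^{3-k}$, and otherwise uses a best quitting action against $p_t^k$. At every other combination of stage and state both play $\bot$. There no unilateral deviation changes the outcome.

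Consider the $t$th vertex, and value the continuation at $u_{t+1}$. Every action of player $k$ is then worth at most $u_t^k$, with equality for the prescribed actions. By induction, under any strategy of his, the next $n$ stages contribute at most

$$u_t^k-\Pi_nu_{t+n}^k$$

to his payoff, with equality if he conforms. Here $\Pi_n$ is the expected product of the factors in these stages. It is at most the product of the factors of the corresponding edges, so $\Pi_n\to0$. Since the $u_t$ are bounded, conforming yields $u_t^k$ and no deviation yields more. □

A *machine* has finitely many control states, two registers $x^1,x^2\in[0,1]$, and finitely many instructions. An *instruction* leads from one control state to another. It is given by nondegenerate closed intervals $J^k\subseteq[0,1]$ and increasing affine maps $F^k:J^k\to[0,1]$. It is applicable if $x^k\in J^k$ for both $k$, and it replaces $x^k$ by $F^k(x^k)$. A run may use any applicable instruction, and it stops if there is none.

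We identify the register contents with a payoff vector by

$$u^k=\frac1{1+x^k},\qquad u\in D:=[1/2,1]^2. \tag{2.2}$$

**Lemma 2.4.** *Every machine can be made into a circuit, with $D_s=D$ at the control states, by replacing each instruction by a chain of ten edges of factor $\rho$. A point $u\in D$ leads to $z$ along the chain if and only if the instruction is applicable to $u$ and produces $z$.*

*For instructions that merely test $x^1\le\theta$ or $x^1\ge\theta$, the data of the chain can be bounded uniformly for $\theta$ in a compact subset of $(0,1)$.*

**Proof.** Relation (2.1) treats the players separately, so we consider one player and omit the superscript. We use two devices, each consisting of two edges.

*Fractional linear maps.* Let $u$ range over a compact interval $I$. Choose $d<\min I$ and $c>\max I$, and put $g(p)=d+(c-d)p$. Condition (i) holds, and (2.1) says that $p=(u-d)/(c-d)$ and

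$$a+\rho z=b+c-d+\frac{(c-d)(d-b)}{u-d}.$$

By the choice of $b$ and $a$, one edge can thus realize any map $z=c_1+c_2/(u-d)$ with $c_2\ne0$ and $d<\min I$.

Let $H$ be any nonconstant fractional linear map without a pole in $I$. Take $d<\min I$ different from its pole, and first apply $w=\pm1/(u-d)$. As a function of $w$, the map $H$ has a finite pole outside the range of $w$. For one of the two signs, this pole is to the left of that range. A second edge then completes $H$.

*A test.* Take $a=b=0$ on both edges, and suppose $U=1/u\in[2.9,3.1]$. On the first edge let

$$g(p)=\max\{(1+p)/5,\ 1-p\}.$$

Since $g(0)=1$ and $g(1)=2/5$, condition (i) holds. Put $Z=1/(\rho z)$. Then (2.1) becomes $Z=pU$ and $\max\{(U+Z)/5,\,U-Z\}=1$, that is,

$$U=3-|Z-2|. \tag{2.3}$$

There is no successor if $U>3$. Otherwise the successors are $Z=2\pm(3-U)\in[1.9,2.1]$, and for these $p=Z/U\in(0,1)$.

On the second edge, from $z$ to $w$, let

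$$g(p)=\rho^{-1}\max\{(1+4p)/6,\ (4p-1)/2\}.$$

Condition (i) holds because $1/6<\rho z<3/2$. Put $W=1/(\rho^2w)$. Then (2.1) becomes $W=pZ$ and $\max\{(Z+4W)/6,\,(4W-Z)/2\}=1$, that is,

$$4W=4-|Z-2|. \tag{2.4}$$

Again $p\in(0,1)$. By (2.3) and (2.4), the two branches reunite. The pair of edges can be passed exactly when $U\le3$, and the result is always $W=(1+U)/4$.

Now consider an instruction with interval $[\alpha,\alpha']$ and map $F$. Map the payoff to the one with $U=3+(\alpha-x)/10$, and apply the test. Map the result to the payoff with $U=3+(x-\alpha')/10$, and test again. Finally map to $1/(1+F(x))$. Each of the three maps is fractional linear, with no pole on the compact interval of values that reach it. At each intermediate vertex, let $D_s$ be the set of points reachable from $D$ along the chain. Then (ii) holds.

For the last assertion, note that the free choices above are subject only to open conditions. The data can therefore be chosen continuously in $\theta$ near any given value. Compactness gives a uniform bound. □

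**Lemma 2.5.** *There is a machine with initial control state $s_0$ and a parameter $\theta$, such that for every compact $A\subseteq D$ and a suitable $\theta$, the points admitting an infinite run from $s_0$ are exactly those of $A$. The parameter ranges over a compact subset of $(0,1)$, and it occurs only in the tests $x^1\le\theta$ and $x^1\ge\theta$.*

**Proof.** Use the symbols $0,\ldots,m-1$, where $m\ge5$ is large enough for the program below, and put

$$h_i(x)=\frac{2i+x}{2m}.$$

The intervals $h_i[0,1]$ are disjoint. Reserve the symbol 1 as a bottom marker. A register with content

$$h_{i_1}\circ\cdots\circ h_{i_n}\circ h_1(r),\qquad r\in[0,1],$$

represents a stack holding the word $i_1\cdots i_n$, with the real number $r$ below the marker. The first instruction applies $h_1$ to both registers.

Pushing $i$ is the instruction $h_i$. Recognizing and popping $i$ is the instruction $h_i^{-1}$ on $h_i[0,1]$. An empty stack is recognized by the identity on $h_1[0,1]$. The two stacks can therefore serve as the tape of a Turing machine.

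The machine can empty either stack by moving its word to the other. It can then *read a digit* $j\in\{0,1\}$ by the instruction

$$h_1(r)\mapsto h_1(2r-j),\qquad j/2\le r\le(j+1)/2.$$

The infinite digit sequences that can be read in this way are exactly the binary expansions of the initial content of the register.

The machine can also consult an arbitrary set $O$ of positive integers. Let $o_n=4$ if $n\in O$ and $o_n=2$ otherwise, and set

$$\theta=\lim_{n\to\infty}h_{o_1}\circ\cdots\circ h_{o_n}(0)\in[h_2(0),h_4(1)].$$

Having found $o_1,\ldots,o_{n-1}$, the machine places the word $o_1\cdots o_{n-1}3$ on top of the first stack. Then $x^1<\theta$ if $o_n=4$, and $x^1>\theta$ if $o_n=2$. Exactly one of the two tests is applicable, and it reveals $o_n$.

Regard $A$ as a subset of $[0,1]^2$ through (2.2). Under a fixed effective numbering, let $O$ list the closed dyadic squares that meet $A$. The program works in rounds, each of finite length. In a round it reads one more digit from each register. It stops if the square determined by the digits read so far misses $A$. Since $A$ is closed, an infinite run exists exactly when the initial point is in $A$. □

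By Lemmas 2.3–2.5, the game of this circuit satisfies $E(s_0)\cap D=A$. It also has equilibrium payoffs outside $D$, over which we have no control. The next two lemmas merge all of these into a single desired payoff.

**Lemma 2.6.** *Suppose all payoffs from a state $s'$ of a linked game lie in $[-L,L]^2$, where $L\ge1$. One can add a state consisting of one block, linked to $s'$, with the following property. For every continuation payoff $z\in[-L,L]^2$, every equilibrium of the block gives the link positive probability and has payoff $(H^1(z^1),H^2(z^2))$.*

*The functions $H^k$ are continuous, and each can be required to be of either of the following types:*

(a) *strictly decreasing;*

(b) *strictly decreasing up to $z_2$ and strictly increasing afterwards, with $H^k(z_1)=H^k(z_3)$, for prescribed $z_1<z_2<z_3$ in $[-L,L]$.*

**Proof.** Put $\sigma=-1$ for player 1 and $\sigma=1$ for player 2. Take factor $\rho$, $a=0$, $b=5\sigma L$, and any $g$ as in Construction 2.2 with $|g-3\sigma L|\le1$. The advantage of $C$ over quitting is

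$$p\rho z+(1-p)b-g(p).$$

This is concave in $p$, has sign $\sigma$ at $p=0$, and has sign $-\sigma$ at $p=1$. It therefore has a unique zero $p(z)\in(0,1)$. The function $p(z)$ has a closed graph and is injective, so it is continuous and strictly monotone.

If player 2 plays $C$ with probability above $p^1(z^1)$, then player 1 plays $C$ surely, and so player 2 must quit surely. This is a contradiction. A probability below $p^1(z^1)$ is impossible in the same way. Player 2 thus mixes, which forces player 1 to play $C$ with probability $p^2(z^2)$. Hence $H^k(z)=g^k(p^k(z))$.

For type (b), put $(y_1,y_2,y_3)=(1,0,1)$ and

$$u_i=3\sigma L+\eta y_i,\qquad p_i=\frac{u_i-b}{\rho z_i-b}.$$

At $\eta=0$, the $p_i$ lie in $[1/3,1/2]$ and are strictly monotone in $i$. For small $\eta>0$, the V-shaped function $g$ through the points $(p_i,u_i)$ therefore satisfies $|g-3\sigma L|\le1$. It gives $p(z_i)=p_i$, so $H^k$ is of type (b). For type (a), use two points $z_1<z_2$, the heights $(1,0)$, and an affine $g$. □

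Let $B=[0.7,0.8]^2$ and $o=(3/4,3/4)$.

**Lemma 2.7.** *Suppose all payoffs from $s_0$ lie in $[-L,L]^2$, where $L\ge1$. One can add states $s_1,s_2,s_3,s^*$ and define a coordinatewise homeomorphism $\Phi$ of $B$ onto a rectangle, all depending only on $L$ and $\rho$, with the following property.*

*Suppose that $o\in A\subseteq B$, that $E(s_0)\cap D\subseteq A$, and that every point of $A$ is the payoff of a Markov perfect equilibrium from $s_0$ at stage 4. Then $E(s^*)=E_M(s^*)=\Phi(A)$.*

**Proof.** We apply Lemma 2.6 three times, enlarging the payoff bound as needed. Link $s_1$ to $s_0$, using type (b) with the points $1/2,\ 0.6,\ 1$ for both players. Link $s_2$ to $s_1$, using type (a).

Let $G=(G^1,G^2)$ be the composite map, and put $c^k=G^k(1)$. Each $G^k$ is strictly decreasing and greater than $c^k$ on $[0.7,0.8]$. It is less than $c^k$ outside $[1/2,1]$. By (P), every $z\in E(s_2)$ either belongs to $G(A)$ or has $z^k<c^k$ for some $k$.

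At $s_3$ each player chooses *in* or *out*. The cell (in, in) is the link $(0,\rho,s_2)$. The other cells are exits with payment $\rho c$. If an equilibrium uses the link with positive probability, its continuation payoff satisfies $z\ge c$. Then $z\in G(A)$, both inequalities are strict, and both players choose *in* surely. Thus

$$E(s_3)\subseteq\{\rho c\}\cup\rho G(A).$$

Finally link $s^*$ to $s_3$, using type (b) with

$$z_1=\rho c^k,\qquad \rho c^k<z_2<\rho G^k(0.8),\qquad z_3=\rho G^k(3/4).$$

Let $H$ be the resulting map, and put $\Phi(u)=H(\rho G(u))$. Its coordinates are continuous and strictly monotone on $B$, and $H(\rho c)=\Phi(o)$. Hence $E(s^*)\subseteq\Phi(A)$.

Conversely, take a Markov perfect equilibrium with payoff $u\in A$ from $s_0$ at stage 4. Extend it successively to $s_1,s_2,s_3,s^*$, choosing at each stage an equilibrium of the bimatrix game defined by the continuation payoffs. At $s_3$ in stage 1, choose (in, in). None of these states can be visited twice, so the extension is Markov perfect. Its payoff from $s^*$ at stage 0 is $\Phi(u)$. □

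**Proof of Theorem 2.1.** Stationary equilibria exist [8], so both sets are nonempty. The spaces of behavior strategies and of Markov strategies are compact in the product topology, and discounted payoffs are continuous. The equilibrium conditions are therefore closed, and both sets are compact.

For the converse, take the game of the circuit given by Lemmas 2.4 and 2.5. Its payoffs have a bound $L$ independent of $\theta$. We may therefore fix $\Phi$ before choosing $A$.

Pick $x_0\in X$. Since $\Phi(o)$ is interior to $\Phi(B)$, there is $\eta>0$ with

$$X'=\Phi(o)+\eta(X-x_0)\subseteq\Phi(B).$$

Let $A=\Phi^{-1}(X')$, and choose $\theta$ by Lemma 2.5. Lemma 2.3 supplies the hypotheses of Lemma 2.7, so $E(s^*)=E_M(s^*)=X'$. An increasing affine change of each player's rewards turns $X'$ into $X$. Only the rewards depend on $X$ and $\beta$. □

## 3. Limiting average games

A subset of a Polish space $Y$ is *analytic* if it is the projection of a closed subset of $Y\times\mathbb N^{\mathbb N}$. Every Borel set is analytic, and images and preimages of analytic sets under Borel maps are analytic. There are analytic subsets of $[0,1]$ that are not Borel. See [12, Section 14] for these facts.

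**Theorem 3.1.** *In every two-person limiting average game, $E(s)$ and $E_M(s)$ are bounded analytic sets. Conversely, for every bounded analytic $X\subset\mathbb R^2$ there is such a game, with a state $s^*$, for which*

$$E(s^*)=E_M(s^*)=X.$$

*For nonempty $X$, the states, actions and transitions can be chosen independently of $X$, with all transition probabilities in $\{0,1/2,1\}$.*

The additional ingredient is a loop that an equilibrium can follow any finite number of times, but cannot follow forever.

**Construction 3.2.** Add a *waiting state* $s_w$ to a machine with the stack coding of Lemma 2.5. It is entered only by an instruction that pushes the symbol 2 on both stacks, and it is left by the identity instruction. Both registers are positive on entry, so we may take $D_{s_w}=[1/2,1)^2$.

In the circuit, attach a loop to $s_w$ with

$$\lambda=1,\qquad a=b=0,\qquad g^k(p)=\frac{p-\gamma}{1-\gamma},\qquad\text{where }\gamma=\frac1{2m}.$$

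Condition (i) holds because $g^k(0)<0$ and $g^k(1)=1$. Relation (2.1) gives

$$p^k=\gamma+(1-\gamma)u^k,\qquad z^k=\frac{u^k}{p^k}=\frac1{1+\gamma x^k}. \tag{3.1}$$

Thus (ii) holds, and each passage through the loop pushes the symbol 0 on both stacks.

**Proof of Theorem 3.1.** Boundedness is clear. The expected average $\phi^k_{s,T}$ over stages $0,\ldots,T$ is continuous on the compact metrizable space of strategy pairs. Hence $\phi_s^k$ is Borel.

The inequality $\sup_{f^1}\phi_s^1(f^1,f^2)>c$ holds if and only if there are a rational $c'>c$ and an integer $T_0$ such that

$$\text{some } f^1 \text{ satisfies }\ \phi^1_{s,T}(f^1,f^2)\ge c'\ \text{ for all }T\ge T_0.$$

For fixed $c'$ and $T_0$, the strategies $f^2$ with this property form the projection of a compact set. So player 1's best reply payoff is a Borel function, and likewise player 2's.

The equilibria for $s$ therefore form a Borel set. So do the Markov perfect equilibria, which are defined by countably many such conditions. The images of these sets under $\phi_s$ are analytic.

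For the converse, the empty set is provided by the Big Match, which has no equilibrium [4]. Let $X$ be nonempty.

Consider any analytic $A\subseteq D$, regarded as a subset of $[0,1]^2$ through (2.2). The pairs $(\xi^1,\xi^2)$ of binary expansions of points of $A$ form an analytic set. Hence there is a set $\mathcal T$ of triples of finite sequences such that $(\xi^1,\xi^2)$ represents a point of $A$ if and only if

$$\text{some }\nu\in\mathbb N^{\mathbb N}\text{ satisfies }\ (\xi^1|n,\ \xi^2|n,\ \nu|n)\in\mathcal T\ \text{ for all }n\ge1. \tag{3.2}$$

Here $|n$ denotes the initial segment of length $n$.

Modify the program of Lemma 2.5, and let $\theta$ encode $\mathcal T$. In round $n$ the machine reads one digit from each register and then visits $s_w$. On leaving, it records the number of zeros pushed on the first stack as $\nu_n$, and removes the auxiliary symbols. It stops unless the triple of sequences obtained so far belongs to $\mathcal T$. By (3.2), a run completing infinitely many rounds exists exactly from the points of $A$.

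Such a run gives a path with infinitely many moves of factor $\rho$, so Lemma 2.3(b) applies to it. Every other infinite path eventually remains in the loop at $s_w$. There (3.1) gives

$$\lambda p^1p^2=\frac{u_t^1u_t^2}{u_{t+1}^1u_{t+1}^2}.$$

Consequently $\pi_tu_t^1u_t^2$ is eventually a positive constant, and $\pi_tu_t$ does not tend to zero. Lemma 2.3(a) now shows that $E(s_0)\cap D\subseteq A$.

The payoff bound $L$ is again independent of $\theta$. Define $\Phi$, $X'$ and $A=\Phi^{-1}(X')$ as in the proof of Theorem 2.1. This set $A$ is analytic, so Lemma 2.7 gives $E(s^*)=E_M(s^*)=X'$. An increasing affine change of the rewards completes the proof. □

For example, the equilibrium payoffs of a finite game can be exactly the points of the unit square with two rational coordinates, or exactly those with two transcendental coordinates.

**Corollary 3.3.** *There is a two-person limiting average game in which $E(s^*)=E_M(s^*)$ is not Borel. This set is not a projection of the set of global minima of any program in finitely many real variables with continuous objective and closed feasible set. Nor is it a countable union of such projections.*

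**Proof.** Take $X$ bounded, analytic and not Borel. The global minima of such a program form a closed subset of a Euclidean space. Its projections are countable unions of compact sets, and hence Borel. □

## 4. Best Markov strategies in limiting average two-person games

The constructions above depend on exact indifference. We now show that the difficulty persists for approximate equilibria. The *regret* of a player at $s$ is the supremum of his payoffs against the opponent's strategy, minus his actual payoff. Let $\delta(f)$ be the sum of the regrets over both players and all initial states. For stationary pairs in zero sum games, this is the measure (4.3) of [7]. Put

$$\delta_M(\Gamma)=\inf\{\delta(f)\mid f\text{ is a pair of Markov strategies in }\Gamma\}.$$

A *probabilistic Büchi automaton* consists of a finite state set $Q$, an initial state, a finite alphabet, a rational stochastic matrix on $Q$ for each letter, and a set $F\subseteq Q$. An infinite word induces a random run, which is *accepting* if it visits $F$ infinitely often. The automaton is *empty* if every word has acceptance probability zero. Chadha, Sistla and Viswanathan [6] proved that emptiness is $\Sigma_2^0$-complete.

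We delete unreachable states. In an empty automaton, every word then has acceptance probability zero from every state. In a nonempty automaton, Lévy's zero-one law and the Markov property give, for every $\varepsilon>0$, a state and a word with acceptance probability above $1-\varepsilon$.

**Theorem 4.1.** *From a probabilistic Büchi automaton one can compute a two-person limiting average game $\Gamma$, with rational data and rewards in $[0,1]$, such that*

(a) *$\delta_M(\Gamma)=0$ if the automaton is nonempty;*

(b) *$\delta_M(\Gamma)\ge1/24$ if the automaton is empty.*

**Construction 4.2.** Let $\dagger$ be an absorbing state with reward $(0,0)$. Rewards not mentioned below are zero.

*Gates.* There is a state $h$, and there is a gate $g_\alpha$ for each letter $\alpha$. All of these have reward $(0,1)$. At $h$, player 1 selects the next gate. At a gate he either *opens*, moving to $h$, or *closes*, moving to $\dagger$.

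*The automaton.* There are states $(q,i)$ and $(q,\alpha,i)$, where $q\in Q$, $\alpha$ is a letter, and $i\in\{0,1\}$ is a flag. Their reward is $(1,1/2)$ if $i=0$, and $(0,1)$ if $i=1$. At $(q,i)$, player 1 selects $\alpha$ and moves to $(q,\alpha,i)$. There player 2 has two options.

- He may *challenge*, moving to a gate $g_{\alpha'}$ of his choice with $\alpha'\ne\alpha$.
- He may select a flag $i'\ge i$ and let the automaton move under $\alpha$ to a random state $q'$. The next state is $(q',i')$, except that it is $\dagger$ if $i'=1$ and $q'\in F$.

*Entry.* At $s_1$, player 1 selects a pair $(q,\alpha)$, and player 2 chooses *in* or *out*. Out leads to an absorbing state with reward $(1/4,3/4)$. In leads to $g_\alpha$ or $(q,0)$, each with probability $1/2$.

*Start.* The state $s_0$ is a variant of the Big Match, with player 1 choosing the row:

| | left | right |
|---|---|---|
| wait | reward $(1/2,0)$, stay | reward $(0,1)$, stay |
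| go | move to $s_1$ | absorb with reward $(1,0)$ |

Once $s_0$ is left, the rewards are eventually constant along every play.

**Proof of Theorem 4.1.** (a) Choose a state $q^*$ and a word $\omega_1\omega_2\cdots$ accepted from it with probability above $1-\varepsilon$. Put $\alpha_{2j-1}=\alpha_{2j}=\omega_j$ for $j\ge1$, and fix $\alpha_t$ arbitrarily for $t\le0$.

At stage $t$, player 1 goes at $s_0$, and selects $(q^*,\alpha_{t-1})$ at $s_1$. He selects $\alpha_t$ at $(q,i)$ and $\alpha_{t-1}$ at $h$. He opens only the gate of the letter $\alpha_{t-2}$.

Player 2 always plays left and in. At $(q,\alpha,i)$ in stage $t+1$, he challenges with $\alpha_t$ if $\alpha\ne\alpha_t$, and otherwise does not challenge. He raises the flag only at stages $T$ and $T+1$. At those stages he does so if the conditional probability that the run on the prescribed letters never again enters $F$ exceeds $1/2$. Both strategies are Markov.

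Player 1 gets zero after any wrong letter. He also gets zero from $h$, the gates and the states with flag 1, whatever he does. So he has no regret outside $s_0$ and $s_1$.

For player 2, the prescribed challenge of a wrong letter yields 1, while any challenge of a prescribed letter yields 0. He therefore has no regret after a wrong letter or with flag 1.

Consider any remaining initial state with flag 0. Let $\kappa$ be the acceptance probability of the run on the prescribed letters. Player 2 gets at most $1/2$ on accepting runs, so no strategy earns him more than $1-\kappa/2$.

As $T\to\infty$, the event of no further visit to $F$ increases to the event of rejection. By Lévy's law, its conditional probability converges in mean to the indicator of rejection. Thus, with probability tending to one, the flag is raised exactly on the rejecting runs, and these do not meet $F$ afterwards. The payoff tends to $(\kappa,\,1-\kappa/2)$, and player 2's regret tends to zero.

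From either $s_0$ or $s_1$, the automaton reads $\omega$ starting in $q^*$. As $T\to\infty$, player 1's payoff therefore tends to at least $(1-\varepsilon)/2$, and no deviation gives him more than $1/2$. Player 2's payoff tends to at least $3/4$, so in the limit he gains nothing from out or right. Hence $\limsup_{T\to\infty}\delta(f)\le\varepsilon$, which proves (a).

(b) Fix a pair of Markov strategies. We bound player 1's payoff in terms of player 2's regret, first after the lottery at $s_1$, then at $s_1$, and then at $s_0$.

Suppose the lottery leads to $g_\alpha$ or $(q,0)$ at stage $t$. Let $L_t(\alpha)$ be player 2's payoff from $g_\alpha$ at stage $t$, and write $L$ for this particular value. Player 1 is Markov and all open gates lead to $h$. Hence, for every stage and letter,

$$L_t(\alpha)\le\max_{\alpha'}L_{t+2}(\alpha').$$

There is therefore a word $\omega$ with $L_{t+2j}(\omega_j)\ge L$ for all $j\ge1$.

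From $(q,0)$, player 2 can challenge with $\omega_j$ at the first $j$ for which player 1's $j$th letter differs from $\omega_j$. If he has not challenged by the $n$th letter, he raises the flag there. The probability of reaching $\dagger$ before any challenge is at most the probability that the run on $\omega$ visits $F$ at step $n$ or later. This tends to zero, since the automaton is empty. In all other cases he either makes a challenge worth at least $L$, or receives 1 forever. So his best reply payoff from $(q,0)$ is at least $L$.

Let $v$ be the payoff vector of the lottery, and let $\bar v^2$ be player 2's best reply payoff in it. We have shown that $\bar v^2\ge L$. Let $x$ be the probability that play from $(q,0)$ ever leaves the states with flag 0. Then

$$v^1=\frac{1-x}2,\qquad v^2\le\frac L2+\frac{1+x}4.$$

It follows that

$$v^1+2v^2\le1+\bar v^2. \tag{4.1}$$

This inequality is preserved when we average over player 1's choice of $(q,\alpha)$.

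Now consider $s_1$ at any stage. Let $w$ be the payoff vector, $e$ the regret of player 2, and $\xi$ his probability of choosing in. By (4.1),

$$w^1-\tfrac14=\xi\bigl(v^1-\tfrac14\bigr)\le\xi\bigl(\tfrac34-v^2\bigr)+\xi\bigl(\bar v^2-v^2\bigr)\le2e. \tag{4.2}$$

Indeed, the first summand is his gain from choosing out surely. The second is his gain from improving his play after the lottery.

Finally, start at $s_0$. Let $\mu_t$ be the probability that player 1 first goes at stage $t$, and let $\mu_\infty$ be the probability that he never goes. These do not depend on player 2's actions. Let $p_t$ be the probability of right at stage $t$, and let $\underline p$ be the lower limit of the averages of the $p_t$. Write $w_t$ and $e_t$ for the quantities in (4.2) at stage $t+1$. The payoff $u$ satisfies

$$u^1\le\sum_t\mu_t\bigl[p_t+(1-p_t)w_t^1\bigr]+\tfrac12\mu_\infty(1-\underline p),\qquad u^2=\sum_t\mu_t(1-p_t)w_t^2+\mu_\infty\underline p.$$

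Player 2 can play left up to a late stage and right afterwards, and reply nearly optimally from $s_1$. This earns arbitrarily close to $\sum_t\mu_t(w_t^2+e_t)+\mu_\infty$. Also $w_t^2+e_t\ge3/4$, because he can choose out. His regret $\Delta^2$ at $s_0$ therefore satisfies

$$\Delta^2\ge\sum_t\mu_t\bigl[\tfrac34p_t+(1-p_t)e_t\bigr]+\mu_\infty(1-\underline p).$$

Together with (4.2), this gives $u^1\le1/4+2\Delta^2$.

Put $p^*=\sup_tp_t$. By going at a suitable stage, player 1 can earn at least $p^*$ up to an arbitrarily small error. By waiting forever he earns at least $(1-p^*)/2$. His best reply payoff is thus at least $1/3$, so his regret $\Delta^1$ at $s_0$ satisfies

$$\Delta^1+2\Delta^2\ge\tfrac1{12}.$$

Hence $\delta(f)\ge\Delta^1+\Delta^2\ge1/24$. □

**Corollary 4.3.** *No algorithm, given an arbitrary two-person limiting average game $\Gamma$ with rational data and rewards in $[0,1]$, produces rational numbers $d_1,d_2,\ldots$ such that $|d_n-\delta_M(\Gamma)|\le1/100$ for all large $n$.*

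*In particular, no algorithm produces from every such game a sequence of polynomial programs with rational coefficients whose optimal values converge to $\delta_M(\Gamma)$.*

**Proof.** By Theorem 4.1, an automaton would be empty if and only if $d_n>1/48$ for infinitely many $n$. Emptiness would then be a $\Pi_2^0$ property, contrary to its $\Sigma_2^0$-completeness. The second assertion follows because the optimal value of such a program can be computed by quantifier elimination. □

**Remark.** Corollary 4.3 is specific to Markov strategies. On stationary pairs $\delta$ is semi-algebraic, so for rational data its infimum is a computable algebraic number. On the class of all strategy pairs its infimum is always zero, by Vieille's theorem [20].
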